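# Optimal Fixed-Function Regret for Bayesian Optimization with Unknown Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization (BO) can be made no-regret without knowledge of the lengthscales or the norm of the objective, as shown by Berkenkamp, Schoellig and Krause. Their regret bound and its successors grow faster than the minimax regret with known hyperparameters. We show that, on every fixed objective, regret can instead grow strictly more slowly than this benchmark. For the squared exponential kernel and other analytic kernels, a single algorithm attains expected regret $(\sqrt2\,\sigma d+o(1))\sqrt t$, where $d$ is the dimension and $\sigma$ the noise level. The maximizers may be degenerate, non-isolated, or on the boundary of a semialgebraic domain. The leading constant is optimal within a factor of two, and this factor tends to one as $d\to\infty$. For the Matérn kernel we attain $o(t^{(\nu+d)/(2\nu+d)})$ and prove that no faster rate holds for all objectives.

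## 1 Introduction

Tuning a learning system often amounts to maximizing a function that can only be evaluated with noise and at high cost. Bayesian optimization (BO) does this with the help of a kernel model. The model has hyperparameters of its own, and a poor choice of them can hide the optimum permanently. A guarantee that is useful to a practitioner must therefore hold without knowledge of these hyperparameters.

This paper asks how slowly regret can grow when one such algorithm runs indefinitely on a fixed objective. We answer the question for the squared exponential and Matérn kernels. In the first case, the hyperparameters and the information gain disappear from the leading term altogether.

**Related work.** Srinivas et al. (2010) bound the regret of GP-UCB through the information gain $\gamma_t$. With known hyperparameters, elimination methods attain $\sqrt{t\gamma_t}$ up to logarithms (Camilleri et al., 2021), which is nearly minimax optimal (Scarlett et al., 2017; Ma and Scarlett, 2026). Shekhar and Javidi (2022) give instance-dependent bounds for Matérn kernels.

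Estimating hyperparameters online can prevent convergence (Bull, 2011). Wang and de Freitas (2014) avoid this by assuming bounds on the lengthscales. Berkenkamp et al. (2019) remove that assumption by gradually enlarging the function class. Ziomek et al. (2024) make the resulting overhead logarithmic in the growth of the class. Both bounds exceed $\gamma_t\sqrt t$ by an unbounded factor. Unknown smoothness has a polynomial worst-case cost (Hadiji, 2019; Liu and Singh, 2023).

Regret close to $\sqrt t$ is known when the maximum is quadratic. Examples are smooth, strongly concave objectives (Akhavan et al., 2020) and draws from smooth Gaussian process priors (Scarlett, 2018; Iwazaki, 2025). For strongly concave quadratics, order $d\sqrt t$ is necessary (Shamir, 2013). The functions considered here need not have a quadratic maximum, and this is the main difficulty that we address.

**Our contribution.** We improve the main theorem of Berkenkamp et al. (2019) for both kernels to which they apply it. Specifically, we:

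- Prove expected regret $\sqrt2\,\sigma d\sqrt t+O(t^{7/15})$ for every analytic objective, together with a high-probability bound that holds at all times;
- Prove a lower bound that matches the leading constant as $d\to\infty$, even with known hyperparameters;
- Determine the optimal fixed-function rate for every Matérn kernel.

Sec. 2 defines the problem and Sec. 3 recalls the bounds against which we compare. Sec. 4 contains the algorithm and the results, and Sec. 5 concludes. All proofs are in the appendix.

## 2 Problem Statement

We maximize $f$ over a compact set $\mathcal D\subset\mathbb R^d$. In round $t$ we choose $x_t\in\mathcal D$ and observe $y_t$. Conditionally on the past and on $x_t$, the noise $y_t-f(x_t)$ is $\sigma$-sub-Gaussian, with $\sigma>0$ known.

**Regret.** Let $f^*=\max_{\mathcal D}f$ and $R_t=\sum_{s\le t}(f^*-f(x_s))$. The algorithm receives no horizon. We study the growth of $R_t$ for each fixed $f$. In a minimax bound, by contrast, the objective may change with $t$.

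**Regularity assumptions.** The objective belongs to the reproducing kernel Hilbert space $\mathcal H_\theta$ of a stationary kernel with lengthscales $\theta\in(0,\infty)^d$ and $k_\theta(x,x)=1$. It satisfies $\|f\|_\theta\le B$. Neither $\theta$ nor $B$ is known.

For analytic kernels we also assume that $\mathcal D$ *has charts*. This means that we are given finitely many maps $\psi_a$ from $\mathcal U=[-1,1]^d$ into $\mathcal D$, real analytic near $\mathcal U$, whose images of the open cube cover $\mathcal D$. The maps need not be injective. For $[0,1]^d$, the single map with coordinates $(1+\sin\pi u_i)/2$ suffices.

More generally, every compact subanalytic set is the analytic image of a compact analytic manifold of the same dimension (Bierstone and Milman, 1988, Theorem 0.1). Thus balls, polytopes and all other compact semialgebraic sets have charts. We write $F_a=f\circ\psi_a$. Every maximizer of $f$ comes from an *interior* maximizer of some $F_a$.

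## 3 Background

### 3.1 Kernels and noise

If $\mu_\theta$ is the spectral measure of $k_\theta$, each $f\in\mathcal H_\theta$ has the form $f(x)=\int e^{i\omega\cdot x}\varphi(\omega)\,d\mu_\theta(\omega)$ with $\|\varphi\|_{L^2(\mu_\theta)}=\|f\|_\theta$. We call the kernel *analytic* if $\mu_\theta$ has an exponential moment. By Cauchy–Schwarz, $f$ then extends holomorphically to a neighborhood of $\mathbb R^d$. The squared exponential (SE) and rational quadratic kernels are analytic. The Matérn-$\nu$ kernel is not, since its spectral density has order $(1+|\omega|^2)^{-\nu-d/2}$.

A random vector $\xi$ has *variance proxy* $v$ if $\mathbb Ee^{s\cdot\xi}\le e^{v|s|^2/2}$ for all $s$. If $\xi$ takes values in a fixed $r$-dimensional subspace, then
$$\mathbb E|\xi|^2\le rv,\qquad \mathbb E e^{|\xi|^2/(4v)}\le2^{r/2}.\tag{1}$$
The second bound follows by averaging over a Gaussian $s$.

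### 3.2 Regret bounds

The algorithm of Berkenkamp et al. (2019) shrinks the lengthscales and inflates the norm bound using unbounded functions $g(t)$ and $b(t)$. For the SE kernel, their main theorem gives, with high probability,
$$R_t=O\big(b(t)g(t)^{3d/2}\sqrt{t\gamma_t}+g(t)^d\gamma_t\sqrt t\big).\tag{2}$$
Ziomek et al. (2024) come within a factor $O(d\ln g(t)\ln b(t))$ of the GP-UCB bound $\sqrt t\,(B\sqrt{\gamma_t}+\gamma_t)$.

On a cube, the SE kernel has $\gamma_t\asymp\Gamma_t:=(\ln t)^{d+1}/(\ln\ln t)^d$ (Janz et al., 2026). With known hyperparameters, the minimax regret lies between the orders $\sqrt{t\Gamma_t/\ln t}$ and $\sqrt{t\Gamma_t}$. For the Matérn kernel it is at least of order $t^\alpha$, where
$$\alpha=\frac{\nu+d}{2\nu+d}.$$
Ma and Scarlett (2026) give these bounds, and match the last one for $\nu<2$ and up to $\sqrt{\ln t}$ otherwise.

## 4 The Anchored Newton Algorithm

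Global exploration may use only $o(\sqrt t)$ evaluations if it is to leave the leading term unchanged. This budget determines an analytic function and each of its derivatives to accuracy almost $t^{-1/4}$. At a degenerate maximum, however, maximizing the estimate locates the optimum far less accurately.

Higher derivatives can repair this. For $F(u)=-(u-z)^4$, the first derivative has a triple zero at $z$, but the third has a simple zero. The following lemma shows that a well-conditioned equation of this kind always exists.

**Lemma 1.** *Let $F$ be real analytic on $(-1,1)^d$ and attain its maximum there. There are a maximizer $z$, a closed ball $Q\subset(-1,1)^d$ with rational center and radius that contains $z$, and a map $T$ such that*
$$T(z)=z,\qquad\max_Q\|DT\|\le\tfrac12.$$
*Each coordinate of $T(u)$ is a polynomial with rational coefficients in $u$ and finitely many partial derivatives of $F$ at $u$.*

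The proof adapts the desingularization argument of Wilkie (1996). We do not know which $T$ is appropriate, but there are only countably many candidates. We use the first one that is consistent with the data, as in identification by enumeration (Gold, 1967).

A *rule* $\rho=(a,Q,P)$ consists of a chart, a rational closed ball in the open cube, and a rational polynomial map $P$ as in Lemma 1. Fix an enumeration $\rho_1,\rho_2,\dots$ of all rules. Given smooth functions $G=(G_a)_a$ on $\mathcal U$, let $G^*=\max_a\max_{\mathcal U}G_a$. Let $T(u)$ be $P$ evaluated at $u$ and the derivatives of $G_a$ at $u$. The *defect* of the rule is
$$\Delta_\rho(G)=\Big(\max_Q\|DT\|-\tfrac12\Big)_++\min_{u\in Q}\big\{|T(u)-u|+G^*-G_a(u)\big\}.\tag{3}$$

A rule with small defect supplies an anchor near a maximizer. Algorithm 1 refines the anchor using central differences (Kiefer and Wolfowitz, 1952), sampling adapted to the Hessian (see also Yu et al., 2023), and averaging (Polyak and Juditsky, 1992).

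> **Algorithm 1: Anchored Newton**
>
> Set $\kappa=\sigma/\sqrt2$. For stages $j=1,2,\dots$:
>
> 1. **Survey**, only if $j=2^{l-1}$ for an integer $l$.
>    - Evaluate every $F_a$ at each point of $\{\cos(i\pi/l^2):0\le i\le l^2\}^d$, repeating $\lceil2^{0.9l}\rceil$ times. Let $\hat F_a$ be the tensor polynomial interpolant of the averages.
>    - Select the first of $\rho_1,\dots,\rho_l$ with $\Delta_\rho(\hat F)\le1/l$, or $\rho_1$ if there is none. Let $a$ be its chart and $\hat z$ a minimizer in (3).
>    - Let $W$ have columns $w_i=v_i/\sqrt{\lambda_i}$, where $(\lambda_i,v_i)$ are the orthonormal eigenpairs of $-\nabla^2\hat F_a(\hat z)$ with $\lambda_i\ge1/l$.
> 2. **Probe.** Set $N_j=\lceil j^{2/3}\rceil$ and $h_j=\sqrt{\kappa/N_j}$. Evaluate $F_a$ at each point $\hat z\pm h_jw_i$, repeating $N_j$ times. With $\bar y^\pm$ the vectors of averages, set $\zeta_j=\hat z+W(\bar y^+-\bar y^-)/(2h_j)$.
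> 3. **Exploit.** Let $\bar\zeta_j$ be the average of $\zeta_i$ over $\sqrt j\le i\le j$. Evaluate $F_a$ at $\bar\zeta_j$ for $2j$ rounds.
>
> Points are projected onto $\mathcal U$ before evaluation. Ties are broken in a fixed measurable way.

**Theoretical analysis.** The algorithm uses only the charts and $\sigma$. In particular, it does not need to know the kernel.

**Theorem 1.** *Assume that $\mathcal D$ has charts and that $f$ is real analytic near $\mathcal D$. This includes every $f\in\mathcal H_\theta$, for any analytic kernel and any $\theta$. There is a constant $C_f$ such that Algorithm 1 satisfies, for all $t\ge1$,*
$$\mathbb ER_t\le\sqrt2\,\sigma d\sqrt t+C_f\,t^{7/15}.\tag{4}$$
*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$ and jointly for all $t\ge1$,*
$$R_t\le C_f\ln^{100}(2/\delta)+c_0\,\sigma\sqrt t\,\Big(d+\ln\frac{\ln 3t}{\delta}\Big).\tag{5}$$
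*Here $c_0$ is universal, and $C_f$ depends on $f$, $\sigma$, the charts and the enumeration.*

Appendix A contains the proof. After an initial period, the surveys keep selecting one valid rule. Probing and exploitation then each cost at most about $\sigma d/\sqrt2$ per stage, and $t$ rounds contain about $\sqrt t$ stages. Unlike in (2), the leading term involves none of $g$, $b$, $\gamma_t$, $\theta$ and $B$. Knowing the hyperparameters could improve it by at most a factor of two.

**Theorem 2.** *Consider the SE kernel with any $\theta$ and $B>0$, a domain with nonempty interior, and independent $\mathcal N(0,\sigma^2)$ noise. Every algorithm, even one that knows $\theta$ and $B$, satisfies*
$$\sup_{\|f\|_\theta\le B}\ \limsup_{t\to\infty}\frac{\mathbb ER_t}{\sigma\sqrt t}\ \ge\ \max\Big\{\frac d{\sqrt2},\ \max_{n\in\{1,\dots,d\}}\frac{\sqrt2\,(d-n)}{1+n^{-1/2}}\Big\}.$$

Choosing $n=\lceil d^{2/3}\rceil$ gives the following consequence.

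**Corollary 1.** *For the SE kernel on $[0,1]^d$ with Gaussian noise, the infimum over algorithms of the left side in Theorem 2 is $\sqrt2\,d\,(1-O(d^{-1/3}))$, whether or not the hyperparameters are known.*

### 4.1 The Matérn kernel

A Matérn objective can contain plateaus at infinitely many scales, which rules out $\sqrt t$ regret. Nevertheless, every fixed objective is easier than the minimax rate suggests.

**Theorem 3.** *Let $\nu>0$ and let $\mathcal D$ be any compact set. For the Matérn-$\nu$ kernel:*

*(i) An algorithm that depends only on $\mathcal D$, $\nu$ and $\sigma$ satisfies $\mathbb ER_t=o(t^\alpha)$ for every $\theta$ and every $f\in\mathcal H_\theta$. It also satisfies $\sup_{\|f\|_\theta\le B}\mathbb ER_t=O(t^\alpha)$ for every $\theta$ and $B$.*

*(ii) Suppose that $\mathcal D$ has nonempty interior and the noise is independent $\mathcal N(0,\sigma^2)$. For every algorithm, every $\theta$ and $B>0$, and every positive sequence $a_t=o(t^\alpha)$, some $f$ with $\|f\|_\theta\le B$ has $\limsup_t\mathbb ER_t/a_t=\infty$.*

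The algorithm, given in Appendix C.1, fits polynomials on small cells. The gain comes from the fact that nearly optimal but non-optimal inputs occupy a vanishing volume.

### 4.2 Practical Considerations and Discussion

**Worst-case guarantees.** By the minimax lower bound in Sec. 3.2, no algorithm can satisfy (4) with a constant that depends on $f$ only through $\theta$ and $B$. We can, however, keep the leading term while retaining a uniform bound of the form (2).

**Proposition 1.** *Consider the SE kernel on a domain with charts. Let $g$ be nondecreasing and unbounded, with $1\le g(t)\le\ln t$ for $t\ge16$. One algorithm satisfies, for all $\theta$ and $B$,*
$$\limsup_{t\to\infty}\frac{\mathbb ER_t}{\sqrt t}\le\sqrt2\,\sigma d\ \ \text{ for each }f\in\mathcal H_\theta,\qquad\sup_{\|f\|_\theta\le B}\mathbb ER_t=O\big(g(t)\Gamma_t\sqrt t\big).$$

**Limitations.** The first valid rule may come very late in the enumeration. We therefore make no claim about small budgets or computation time, and we report no experiments. The Matérn bound holds in expectation. The theorem of Berkenkamp et al. (2019) also applies to kernels that are neither analytic nor Matérn, and it does not require charts.

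## 5 Conclusion and Future Work

For the SE and Matérn kernels, unknown hyperparameters do not affect the optimal order of regret on a fixed objective. That order lies strictly below the minimax rate. It remains open to find the exact SE constant in low dimensions, and to replace the enumeration of rules by an efficient search.

## Appendix A. Proof of Main Theorem

In this appendix, constants $C$ may change from line to line and have the same dependencies as $C_f$.

**Proof of Lemma 1.** Let $\mathcal A$ be the $\mathbb Q$-algebra generated by the coordinates and all partial derivatives of $F$. It is closed under differentiation. Let $n\le d$ be the largest number for which there are a maximizer $z$ and functions $g_1,\dots,g_n\in\mathcal A$ that vanish at $z$ and have independent gradients there. We claim that $n=d$.

Suppose that $n<d$. Order the coordinates so that $J=(\partial_kg_i)_{i,k\le n}$ is invertible at $z$. By the implicit function theorem, $\{g=0\}$ is locally an analytic graph $\Phi(v)$ over the last $d-n$ coordinates. Here $v$ ranges over an open ball, $\Phi(v_0)=z$, and $\det J\ne0$ on the graph. For $i>n$ define
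$$L_ih=(\det J)\,\partial_ih-(\partial_1h,\dots,\partial_nh)\operatorname{adj}(J)\,\partial_ig,$$
with $L_i=\partial_i$ if $n=0$. Then $L_i$ maps $\mathcal A$ into itself, and
$$(L_ih)\circ\Phi=(\det J\circ\Phi)\,\partial_{v_i}(h\circ\Phi).\tag{6}$$

Let $\mathcal I=\{h\in\mathcal A:h(z)=0\}$. For $h\in\mathcal I$, maximality of $n$ puts $\nabla h(z)$ in the span of the $\nabla g_i(z)$. Hence $\nabla(h\circ\Phi)(v_0)=0$, and (6) gives $L_ih\in\mathcal I$.

It follows that every $h\in\mathcal I$ vanishes on the graph. Otherwise, choose $h\in\mathcal I$ such that $h\circ\Phi$ has the least order of vanishing at $v_0$. This order is positive, and finite by analyticity. By (6), some $L_ih\in\mathcal I$ has smaller order, a contradiction.

Since $\nabla F(z)=0$, we conclude that $\nabla F$ vanishes on the graph. Every point of the graph is therefore a maximizer. Choose a rational $q$ in the ball. The $d$ functions $g_1,\dots,g_n$ and $u_i-q_i$, $i>n$, belong to $\mathcal A$ and vanish at $\Phi(q)$ with independent gradients. This contradicts $n<d$.

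Thus $n=d$. Take a rational matrix $M$ with $\|\mathrm{Id}-M\,Dg(z)\|<1/2$, set $T(u)=u-Mg(u)$, and take $Q$ small enough. ∎

Let $E_l$ be the event that all averages in survey $l$ are within $2^{-0.42l}$ of the true values. The sub-Gaussian tail bound gives
$$\mathbb P(E_l^c)\le Cl^{2d}\exp\big(-2^{0.06l}/(2\sigma^2)\big).\tag{7}$$

**Lemma 2.** *For each $m$ and all sufficiently large $l$, on $E_l$ we have $\max_a\|\hat F_a-F_a\|_{C^m(\mathcal U)}\le2^{-0.4l}$.*

**Proof.** Put $q=l^2$. The tensor Chebyshev coefficients of a function analytic near $\mathcal U$ decay exponentially. Hence the truncation $p$ of $F_a$ to coordinate degree $q$ satisfies $\|F_a-p\|_{C^m}\le C_me^{-cq}$ for some $c>0$.

The polynomial $\hat F_a-p$ interpolates values bounded by $2^{-0.42l}+C_me^{-cq}$. The Lebesgue constant of the Chebyshev grid is at most $C\ln^d(2q)$. By the Markov brothers' inequality, each derivative costs a further factor of at most $q^2$. These factors are polynomial in $l$, which proves the claim. ∎

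**Lemma 3.** *There are a chart $a$ and an interior point $z$ with $F_a(z)=f^*$ for which the following holds. Write $H=-\nabla^2F_a(z)\succeq0$, let $r$ be its rank, and let $H^+$ be its pseudoinverse. For all sufficiently large $l$, on $E_l$, the survey selects chart $a$, the matrix $W$ has $r$ columns, and*
$$|\hat z-z|+\|WW^{\mathsf T}-H^+\|\le C2^{-0.4l}.$$

**Proof.** By Lemma 1, some rule has defect zero for the true functions $(F_a)_a$. Let $\rho^*=(a,Q,P)$ be the first such rule and $T$ its map. Every term in (3) is nonnegative. Hence $\|DT\|\le1/2$ on $Q$, and some $z\in Q$ has $T(z)=z$ and $F_a(z)=f^*$. The finitely many earlier rules have positive defect.

For $m$ large enough, the maps and defects of all these rules are locally Lipschitz functions of $G\in C^m$. By Lemma 2, replacing the true functions by $\hat F$ changes them by at most $C2^{-0.4l}$. So $\rho^*$ is selected for large $l$, and $|T(\hat z)-\hat z|\le C2^{-0.4l}$. The bound on the anchor follows from
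$$|\hat z-z|\le|\hat z-T(\hat z)|+\tfrac12|\hat z-z|.$$

Consequently, $-\nabla^2\hat F_a(\hat z)$ is within $C2^{-0.4l}$ of $H$. By Weyl's inequality, exactly $r$ of its eigenvalues reach $1/l$, and they approach the positive eigenvalues of $H$. The matrices $WW^{\mathsf T}$ and $H^+$ are Cauchy integrals of $\lambda^{-1}$ times the respective resolvents, over a fixed contour around these eigenvalues. The resolvent identity gives the remaining bound. ∎

**Proof of Theorem 1.** Write $F=F_a$, and let $l(j)$ be the survey in use at stage $j$, so that $2^{l(j)}>j$. Taylor's theorem near $z$ and boundedness elsewhere give, for all $u\in\mathbb R^d$,
$$f^*-F(\operatorname{proj}_{\mathcal U}u)\le\tfrac12|H^{1/2}(u-z)|^2+C|u-z|^3.\tag{8}$$
Below, $j$ exceeds a deterministic threshold that depends on $f$. The earlier stages cost at most $C$. On $E_{l(j)}$, Lemma 3 gives
$$|\hat z-z|\le Cj^{-2/5},\qquad\|W\|\le C,\qquad\|H^{1/2}W\|^2\le1+Cj^{-2/5}.\tag{9}$$

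*Probes.* We have $h_j\asymp j^{-1/3}$. On $E_{l(j)}$, the probes lie in $\mathcal U$, and by (8) and (9) each has regret at most $\frac12h_j^2(1+Cj^{-1/15})$. The $2rN_j$ probes therefore cost at most $r\kappa+Cj^{-1/15}$.

*Newton points.* On the same event, the vector of central differences is $W^{\mathsf T}\nabla F(\hat z)+O(h_j^2)+\xi_j$. Given the history before the probes, the noise $\xi_j$ has variance proxy $\sigma^2/(2N_jh_j^2)=\kappa$. Since $\nabla F(\hat z)=-H(\hat z-z)+O(j^{-4/5})$, Lemma 3 yields
$$\zeta_j-z=\beta_j+W\xi_j,\qquad\beta_j=(\mathrm{Id}-H^+H)(\hat z-z)+O(j^{-2/3}).$$
In particular, $|\beta_j|\le Cj^{-2/5}$ and $|H^{1/2}\beta_j|\le Cj^{-2/3}$.

*Averaging.* Put $\chi_j=\mathbf 1_{E_{l(j)}}W\xi_j$, and let bars denote averages over $\sqrt j\le i\le j$. These averages have at least $j-\sqrt j$ terms. The indicator and $W$ are determined before the probes, so the conditional variance proxies add.

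By (9), $\bar\chi_j$ has variance proxy $C/j$. The vector $\sqrt j\,H^{1/2}\bar\chi_j$ lies in the range of $H$ and has variance proxy $\kappa(1+Cj^{-2/5})\le\sigma$. For $X_j=j|H^{1/2}\bar\chi_j|^2$, the bounds (1) give
$$\mathbb EX_j\le r\kappa+Cj^{-2/5},\qquad\mathbb Ee^{X_j/(4\sigma)}\le2^{d/2}.\tag{10}$$

Let $\Omega_j$ be the event that $|\bar\chi_j|\le j^{-2/5}$ and that $E_{l(i)}$ holds for all $\sqrt j\le i\le j$. By (1) and (7),
$$\mathbb P(\Omega_j^c)\le C\exp(-j^{1/40}).\tag{11}$$
On $\Omega_j$ we have $\bar\zeta_j-z=\bar\beta_j+\bar\chi_j$, with $|\bar\beta_j|\le Cj^{-2/5}$ and $|H^{1/2}\bar\beta_j|\le Cj^{-2/3}$. By (8), the $2j$ exploitation rounds then cost at most
$$j\big(|H^{1/2}\bar\chi_j|+Cj^{-2/3}\big)^2+Cj^{-1/5}\le X_j+Cj^{-1/15}.$$

*Summation.* By round $t$, at most $J=\lfloor\sqrt t\rfloor+1$ stages have begun. Their surveys use $O(J^{0.9}\ln^{2d}J)$ rounds. Apart from its survey, stage $j$ always costs at most $Cj$. For the initial stages, set $X_j=0$ and let $\Omega_j$ be the sure event. Then
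$$R_t\le r\kappa J+\sum_{j\le J}X_j+CJ^{14/15}+C\sum_{j\ge1}j\,\mathbf 1_{\Omega_j^c}.\tag{12}$$
Taking expectations with (10) and (11) proves (4), because $2r\kappa\le\sqrt2\,\sigma d$.

By (11), with probability at least $1-\delta/2$, all $\Omega_j$ with $j\ge C\ln^{50}(2/\delta)$ hold. The last term of (12) is then at most $C\ln^{100}(2/\delta)$. Next, Jensen's inequality, (10) and Markov's inequality give
$$\mathbb P\Big(\sum_{j\le2^n}X_j>4\sigma2^n\Big[\frac d2\ln2+\ln\frac{2n(n+1)}\delta\Big]\Big)\le\frac\delta{2n(n+1)}.$$
Take a union bound over $n\ge1$, and for each $t$ use the least $n$ with $2^n\ge J$. Since $CJ^{14/15}\le\sigma\sqrt t+C'$, inequality (12) gives (5). ∎

## Appendix B. Lower Bounds

The following lemma converts bounds for each objective into a locally uniform bound.

**Lemma 4.** *Fix an algorithm and Gaussian noise. Let a nonempty complete metric space parametrize objectives continuously in the supremum norm. Suppose that each objective satisfies $\mathbb ER_t\le a_t+Ca_t'$ for all $t$, where $a'_t>0$ and $C$ depends on the objective. Then one value of $C$ works on a nonempty open set of parameters.*

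**Proof.** By Pinsker's inequality, the laws of the first $t$ rounds under $f$ and $f'$ are within $\sqrt t\,\|f-f'\|_\infty/(2\sigma)$ in total variation. So $\mathbb ER_t$ is continuous, and the parameters for which a given integer $C$ works form a closed set. Apply Baire's theorem. ∎

### B.1 Squared exponential kernel

**Proof of Theorem 2.** By rescaling inputs and observations and translating, assume that $\theta=\mathbf 1$, $B=2$, and $0$ is interior to $\mathcal D$. Suppose that $\limsup_t\mathbb ER_t/\sqrt t<c$ for all $\|f\|_\theta\le2$, and fix $\varepsilon\in(0,1)$.

We use two families $f_b$, indexed by $b\in\mathbb R^d$ near zero. For either family, Lemma 4 gives a cube $K$, inside any prescribed neighborhood of zero, such that
$$\mathbb E_bR_t\le c\sqrt t+C\qquad\text{for all }b\in K\text{ and all }t.\tag{13}$$
Draw $b$ from a product $\pi$ of squared-cosine densities on $K$. This density and its gradient vanish on $\partial K$, and $I_0=\mathbb E|\nabla\ln\pi|^2$ is finite. Moreover, $-\nabla^2\ln\pi\succeq0$ has expected trace $I_0$. From now on, expectations include $b$.

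*First bound.* We use the van Trees approach to regret (Keskin and Zeevi, 2014). Let $f_b(x)=e^{-|x-b|^2/2}$, which has norm one. Since $ue^{-u}\le1-e^{-u}$ for $u\ge0$, we have $|\nabla_bf_b|^2\le2(1-f_b)$. The Fisher information of $t$ rounds thus has trace at most $2\mathbb E_bR_t/\sigma^2$. For any estimator $\hat b$ based on these rounds, the van Trees inequality (Gill and Levit, 1995) gives
$$\mathbb E|\hat b-b|^2\ge\frac{d^2}{2(c\sqrt t+C)/\sigma^2+I_0}.$$
Let $\hat b$ be the projection of $x_{t+1}$ onto $K$. For $K$ small enough, round $t+1$ has regret at least $(1-\varepsilon)|\hat b-b|^2/2$. Summing and comparing with (13) gives $c\ge(1-\varepsilon)\sigma^2d^2/(2c)$. Letting $\varepsilon\to0$ yields $c\ge\sigma d/\sqrt2$.

*Second bound.* Fix $n<d$ and let
$$f_b(x)=e^{-|x|^2/2}+b\cdot\phi(x),\qquad\phi(x)=xe^{-|x|^2/2}.$$
Its squared norm is at most $1+|b|^2$. Its maximizer $z$ over $\mathbb R^d$ is determined by $|z|<1$ and $b=z/(1-|z|^2)$, and lies in $\mathcal D$ for small $b$.

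The function $V(b)=\max_{\mathbb R^d}f_b$ is smooth, with gradient $w(b)=\phi(z)$. The radial and tangential eigenvalues of its Hessian are
$$\frac{(1-|z|^2)^3}{1+|z|^2}e^{-|z|^2/2}\qquad\text{and}\qquad(1-|z|^2)e^{-|z|^2/2}.$$
Hence $\nabla^2V\preceq\mathrm{Id}$ everywhere, and we may assume that $\nabla^2V\succeq(1-\varepsilon)\mathrm{Id}$ on $K$. For all $y$,
$$f_b(x)+y\cdot\phi(x)\le V(b+y)\le V(b)+y\cdot w+|y|^2/2.$$
Taking $y=\phi(x)-w$ shows that the regret at $x$ is at least $|\phi(x)-w|^2/2$.

Include the algorithm's random seed in the history, and let $m_t$ be the posterior mean of $w(b)$ after $t$ rounds. Define
$$v_t=\mathbb E|w-m_t|^2,\qquad S_t=\sum_{s=0}^{t-1}v_s,\qquad\mathcal E_t=\sum_{s=1}^t\mathbb E|\phi(x_s)-m_{s-1}|^2.$$
The sequence $v_t$ is nonincreasing. Orthogonality and (13) give
$$\mathcal E_t+S_t\le2c\sqrt t+2C.\tag{14}$$

Fix $t$ and split the first $t$ rounds into at most $n$ blocks of length at most $\ell=\lceil t/n\rceil$. Let $\tau(s)$ be the last round in the block of $s$. Let $\Pi$ be the orthogonal projection onto the complement of the span of all $m_{\tau(s)}$. It is determined by the first $t$ rounds and has rank at least $d-n$. Orthogonality of martingale increments gives
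$$\mathbb E\sum_{s\le t}|\Pi\phi(x_s)|^2\le\sum_{s\le t}\mathbb E|\phi(x_s)-m_{\tau(s)}|^2=\mathcal E_t+\sum_{s\le t}(v_{s-1}-v_{\tau(s)})\le\mathcal E_t+S_\ell.$$
The last step uses $\tau(s)\le s-1+\ell$ and telescoping.

Since $f_b$ is affine in $b$, the posterior density $\pi_t$ satisfies
$$-\nabla^2\ln\pi_t=-\nabla^2\ln\pi+\sigma^{-2}\sum_{s\le t}\phi(x_s)\phi(x_s)^{\mathsf T}.$$
Integrating by parts in $b$, conditionally on the history, we obtain
$$\begin{aligned}
-\mathbb E[(w-m_t)^{\mathsf T}\Pi\nabla\ln\pi_t]&=\mathbb E\operatorname{tr}(\Pi\nabla^2V)\ge(1-\varepsilon)(d-n),\\
\mathbb E|\Pi\nabla\ln\pi_t|^2&=-\mathbb E\operatorname{tr}(\Pi\nabla^2\ln\pi_t)\le I_0+\sigma^{-2}(\mathcal E_t+S_\ell).
\end{aligned}$$
Put $A=(1-\varepsilon)(d-n)\sigma$. Cauchy–Schwarz, with (14) applied to $S_\ell$, gives
$$v_t\big(\mathcal E_t+2c\sqrt{t/n}+C'\big)\ge A^2.$$
By the inequality of arithmetic and geometric means and then (14),
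$$2\sqrt t\,v_t\ge2\sqrt2A-2c(1+n^{-1/2})+S_t/\sqrt t-o(1).$$
Summation shows that $\liminf S_t/\sqrt t\ge\liminf2\sqrt t\,v_t$, and the left side is finite by (14). Therefore $c(1+n^{-1/2})\ge\sqrt2A$. Let $\varepsilon\to0$. ∎

### B.2 Matérn kernel

**Proof of Theorem 3(ii).** Call $f$ a plateau function if $\|f\|_\theta<B$ and $f=f^*$ on some ball inside $\mathcal D$. Suppose that the claim fails. Apply Lemma 4 to the closure of the plateau functions in $\mathcal H_\theta$. We obtain a plateau function $f_0$ such that $\mathbb ER_t\le Ca_t$ for all $t$ and all plateau functions near $f_0$.

We now place bumps, as in Scarlett et al. (2017), on the plateau of $f_0$. Let $0\le\varphi\le1$ be smooth, supported in the unit ball, and equal to one near zero. For large $t$ and $h=t^{-1/(2\nu+d)}$, the plateau contains $K\ge c'h^{-d}\ge4$ disjoint balls of radius $h$, with centers $z_i$. Put
$$f_i=f_0+ch^\nu\varphi\big((\cdot-z_i)/h\big).$$
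The Fourier form of the norm gives $\|f_i-f_0\|_\theta\le C'c$. So, for a small fixed $c>0$, each $f_i$ is a plateau function near $f_0$.

Under $f_0$, some ball $i$ receives at most $t/K$ of the first $t$ evaluations in expectation. The relative entropy between the laws under $f_0$ and $f_i$ is then at most $c^2/(2\sigma^2c')$, which is at most $1/8$ for small $c$. By Pinsker's inequality, this ball receives at most $t/K+t/4\le t/2$ evaluations in expectation under $f_i$. The expected regret under $f_i$ is thus at least $ch^\nu t/2=ct^\alpha/2$. This contradicts $a_t=o(t^\alpha)$. ∎

## Appendix C. Upper Bounds Based on Elimination

Both remaining results use phased elimination with optimal designs (Lattimore and Szepesvári, 2020, Chapter 22).

**Lemma 5.** *Let $S\subseteq\mathcal D$ be nonempty and compact. Let $\mathcal P$ be a space of polynomials of dimension at most $p$ that contains the constants, and let $N\ge p^2$. There is a design of at most $2N$ points in $S$ with the following property. If an element of $\mathcal P$ is within $\eta$ of $f$ on $S$, the least-squares fit satisfies*
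$$|\hat f(x)-f(x)|\le3\sqrt p\,\eta+\sigma\sqrt{p/N}\,|a(x)\cdot\xi|\qquad(x\in S).$$
*Here $a(x)$ is determined by the design, $|a(x)|\le1$, and $\xi$ has dimension at most $p$ and conditional variance proxy one.*

**Proof.** Let $\phi$ be a basis of $\mathcal P|_S$. The Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1) gives a distribution $\pi$ on at most $p^2$ points with $\phi(x)^{\mathsf T}(\mathbb E_\pi\phi\phi^{\mathsf T})^{-1}\phi(x)\le p$ on $S$. Evaluate each support point $\lceil N\pi(x)\rceil$ times, and let $M$ be the Gram matrix of the design.

The prediction weights at $x$ have Euclidean norm $|M^{-1/2}\phi(x)|\le\sqrt{p/N}$, and hence $\ell^1$ norm at most $\sqrt{2p}$. They reproduce $\mathcal P$, which bounds the bias. For the noise term, take $\xi=\sigma^{-1}M^{-1/2}\sum_s\phi(x_s)(y_s-f(x_s))$. ∎

### C.1 Matérn kernel

The algorithm combines local polynomials (Liu et al., 2021) with confidence levels in the style of MOSS (Audibert and Bubeck, 2009). It restarts in epochs of length $n=2,4,\dots$, abandoning any unfinished step when an epoch ends.

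Put $h=n^{-1/(2\nu+d)}$. The *cells* are the nonempty intersections of $\mathcal D$ with the closed cubes of a grid of side $h$. Let $\mathcal P$ consist of the polynomials of degree at most $\lfloor\nu\rfloor$, and let $p=\dim\mathcal P$.

1. Evaluate each point of an $n^{-1/(4d)}$-net of $\mathcal D$, of size $O(n^{1/4})$, a total of $\lceil n^{1/4}\rceil$ times. Let $\tilde f(x)$ be the average at the net point nearest to $x$. Keep the cells that contain a point with $\tilde f\ge\max\tilde f-1/\ln n$, and let $K$ be their number.
2. With a large constant $c_1=c_1(p)\ge p^2$, set
$$\varepsilon_*=\sigma\sqrt{K/n},\quad\varepsilon_s=\sigma2^{-s},\quad L_s=1+|\log_2(\varepsilon_s/\varepsilon_*)|,\quad N_s=\lceil c_14^sL_s\rceil.$$
Each kept cell starts with itself as active set $S_0$ and with index $U_0=\infty$.
3. Repeatedly choose a cell of largest index and run its next phase $s$. This phase applies Lemma 5 on $S_{s-1}$ with $N=N_s$, giving a fit $\hat f_s$. With $M_s=\max_{S_{s-1}}\hat f_s$, it sets
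$$S_s=\{x\in S_{s-1}:\hat f_s(x)\ge M_s-4\varepsilon_s\},\qquad U_s=M_s+2\varepsilon_s.$$

**Proof of Theorem 3(i).** *Approximation.* Extend $f$ to $\mathbb R^d$ by its spectral representation. On a grid cube, replace $e^{i\omega\cdot x}$ by its Taylor polynomial if $h|\omega|\le1$, and by zero otherwise. This approximates $f$ from $\mathcal P$ on every cube, with error at most
$$\eta:=C\int\min\{1,h|\omega|\}^{\lfloor\nu\rfloor+1}|\varphi|\,d\mu_\theta\le C_\theta h^\nu\|\varphi\|_{L^2(\mu_\theta)}$$
by Cauchy–Schwarz. Any bounded set of frequencies contributes $o(h^\nu)$, and the same inequality controls the remaining tail of $\varphi$. Hence $\eta=o(h^\nu)$ for fixed $f$. Put $\eta'=3\sqrt p\,\eta$.

*Screening.* The function $f$ is Hölder continuous, uniformly over the norm ball. So, for $n\ge n_0(\theta,B)$, we have $\|\tilde f-f\|_\infty\le1/(2\ln n)$ with probability at least $1-n^{-2}$. Step 1 and its failure cost $O(B\sqrt n)$ in expectation. We condition on a successful outcome. Then every cell that meets the set $X^*$ of maximizers is kept, and every point of a kept cell has regret at most $3/\ln n\le\sigma$.

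Call a cell *flat* if $X^*$ fills at least half of its cube. Let $K_1$ be the number of flat cells and $K_0=K-K_1$. The kept cubes lie in the $\sqrt d\,h$-neighborhood of $\{x\in\mathcal D:f(x)\ge f^*-3/\ln n\}$. These neighborhoods decrease to $X^*$, so their volume outside $X^*$ tends to zero. Therefore
$$K=O(h^{-d}),\qquad K_0=o(h^{-d})\ \text{ for fixed }f.\tag{15}$$
By the Remez inequality (Brudnyi and Ganzburg, 1973), an element of $\mathcal P$ that is bounded by $\eta$ on half of a cube is bounded by $C\eta$ on the whole cube. Each round in a flat cell thus costs at most $C\eta$.

*Noise.* For a completed phase $s$ of a cell, let $e_s=\sigma\sqrt{p/N_s}\,|\xi|$. Say that the phase *fails* if $e_s>\varepsilon_s$. Let $\bar e_s=e_s$ in that case and $\bar e_s=0$ otherwise. By (1), for $c_1$ large enough,
$$\mathbb E[\bar e_s^2\mid\text{past}]\le\varepsilon_s^2\,16^{-L_s}.$$
In particular, the phase fails with conditional probability at most $16^{-L_s}$, and $\mathbb E\bar e_s\le\varepsilon_s16^{-L_s}$. For a cell $Q$, let $Y_Q=\max_s\bar e_s$. Summing geometric series gives $\mathbb EY_Q^2\le\varepsilon_*^2$ and $\sum_s16^{-L_s}\le1/4$.

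The number of failures in flat cells has compensator at most $K_1/4$, and its martingale part has variance at most $K_1/4$. If $K_1\ge1$, Chebyshev's inequality shows that every flat cell has a failure with probability at most $1/K_1$. Let $Y$ be the minimum of $Y_Q$ over the cells that meet $X^*$. By Cauchy–Schwarz,
$$n\,\mathbb EY\le\frac{n\varepsilon_*}{\sqrt{\max\{K_1,1\}}}\le\sigma\sqrt{n(K_0+1)}.\tag{16}$$

*Indices.* Consider a cell $Q$ that meets $X^*$. Let $\tau$ be its first phase that fails or has $\varepsilon_\tau<\eta'$. In phases $s<\tau$, all errors are at most $2\varepsilon_s$. So a maximizer stays active, $U_s\ge f^*$, and the points of $S_s$ have regret at most $8\varepsilon_s$.

For $s\ge\tau$ it follows that $U_s\ge f^*-16\varepsilon_\tau-\eta'-Y_Q$. Since $\varepsilon_\tau\le\eta'+Y_Q$, the largest index over all cells is always at least $f^*-17(\eta'+Y)$.

In any cell and for $s\ge1$, we have $f\ge U_s-7\varepsilon_s-\eta'-\bar e_s$ on $S_s$. A round of phase $s+1$ therefore costs at most
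$$18\eta'+17Y+7\varepsilon_s+\bar e_s.$$
By screening, this also holds for $s=0$, with $\bar e_0=0$.

*Summation.* Suppose that $K_0\ge1$ and put $\lambda=(K_0/K)^{1/3}$. Terms $\varepsilon_s\le\lambda\varepsilon_*$ contribute at most $7n\lambda\varepsilon_*$ in total. In each non-flat cell, the other terms $\varepsilon_s$ and all terms $\bar e_s$ contribute in expectation at most
$$C\sigma^2\Big(\sum_{\varepsilon_s>\lambda\varepsilon_*}\frac{L_s}{\varepsilon_s}+\sum_s\frac{L_s16^{-L_s}}{\varepsilon_s}\Big)\le\frac{C\sigma^2}{\lambda^2\varepsilon_*}.$$
If $K_0=0$, only flat cells are played. In both cases, (16) bounds the expected regret of the epoch by
$$C\big(B\sqrt n+n\eta+\sigma\sqrt{n(K_0+1)}+\sigma\sqrt n\,K^{1/6}K_0^{1/3}\big).$$
We have $nh^\nu=\sqrt{nh^{-d}}=n^\alpha$ and $\alpha>1/2$. The bound is thus $O(n^\alpha)$ uniformly over the norm ball. By (15) and $\eta=o(h^\nu)$, it is $o(n^\alpha)$ for fixed $f$. Summing over epochs proves both claims. ∎

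### C.2 Squared exponential kernel

**Proof of Proposition 1.** Play arbitrarily for 15 rounds. For $n=16,32,\dots$, epoch $n$ consists of rounds $n,\dots,2n-1$, and unfinished elimination is abandoned when it ends. Put $\varepsilon_n=\sigma g(n)\Gamma_n/\sqrt n$. All estimates below are for $n\ge n_0(\theta,B)$.

*A baseline.* Let $\mathcal P$ consist of the polynomials of degree less than $q=\lceil4\ln n/\ln\ln n\rceil$, and take $p=q^d$. By the spectral representation, the directional derivatives of $f$ of order $q$ are bounded by $BC_\theta^q\sqrt{q!}$. The Taylor error on $\mathcal D$ is therefore $n^{-2+o(1)}\le1/n$.

Begin the epoch with a $1/n$-net of size $O(n^d)$ as the active set. Use accuracies $\varepsilon=\sigma,\sigma/2,\dots$, ending with the first that is at most $\varepsilon_n$. For each, apply Lemma 5 with
$$N=p^2+\lceil2(d+4)\sigma^2p\,\varepsilon^{-2}\ln n\rceil,$$
and keep the points whose prediction is within $4\varepsilon$ of the best. This takes $o(n)$ rounds.

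With probability at least $1-n^{-3}$, all prediction errors are at most $2\varepsilon$. The best net point then survives. Since $f$ is Lipschitz, every survivor has regret at most $9\varepsilon$. As $p\ln n=O(\Gamma_n)$, elimination costs $O(\sqrt n/g(n))$. Let $\tilde x$ be the best predicted point in the last phase, and let $\ell$ be its prediction minus $2\varepsilon$. Then
$$f^*-5\varepsilon_n\le\ell\le f(\tilde x).$$

*Monitoring.* Next, resume Algorithm 1 from its saved state. If the sum of $\ell-y_s$ over its rounds in this epoch exceeds $2\sigma\sqrt n\ln n$, pause it and play $\tilde x$ until the epoch ends.

With probability at least $1-n^{-3}$, all partial sums of the noise in the monitored rounds have magnitude at most $\sigma\sqrt n\ln n$. On both good events, the regret after elimination is at most
$$5n\varepsilon_n+3\sigma\sqrt n\ln n+2B.$$
The bad events have summable expected cost. Summing over epochs proves the uniform bound.

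*Fixed objective.* The rounds given to Algorithm 1 form a run with conditionally sub-Gaussian noise, so Theorem 1 applies to them. On the good events, a pause implies that this run has regret above $\sigma\sqrt n\ln n$ within its first $2n$ rounds. By (5) with $\delta=e^{-\sqrt{\ln n}}$, this has probability at most $\delta$ once $n$ exceeds a threshold that depends on $f$.

Playing $\tilde x$ thus costs at most $5n\varepsilon_n\delta=o(\sqrt n)$ in expectation. Elimination also costs $o(\sqrt n)$. Summing over epochs and adding (4) proves the remaining claim. ∎
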